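\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hamm}{\mathrm{Hamm}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\spr}{\mathrm{spr}}

\title{Achievability of PCA and IF-PCA by an elementary argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influential Feature PCA (IF-PCA) clusters subjects by screening the features and running PCA on those that remain. Chen, Jin and Ke showed that, in a Rare/Weak model, PCA and IF-PCA together succeed everywhere below a three-segment phase boundary. Two natural questions are (a) whether this theorem needs eigenvector perturbation theory, and (b) whether it needs Random Matrix Theory.

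We prove the theorem without citing either. A short deterministic inequality bounds the number of misclustered subjects. For IF-PCA, a variance calculation then completes the clustering step, and its two terms are the two sparse segments of the boundary. For PCA, it suffices to test the noise in one random direction. The proof is self-contained and weakens the signal condition for IF-PCA. A symmetry argument also gives exact recovery of the labels.
\end{abstract}

\section{Introduction}

Consider $n$ subjects from two classes, each measured on $p\gg n$ features. The class labels are hidden, and we wish to recover them when only a few features are useful and each of those is weak. IF-PCA, introduced by Jin and Wang \cite{JW}, does this in two steps: it discards the features that look like noise, and it clusters with the leading singular vector of what is left.

Building on Jin, Ke and Wang \cite{JKW}, Chen, Jin and Ke \cite{CJK} study the model in which a fraction $p^{-\beta}$ of the features carry a signal $\pm\tau$. They identify a critical strength $\tau^*$, given in \eqref{crit} below. Their main theorem has two parts.
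\begin{itemize}
\item (Less sparse case, \cite[Theorem 4.2]{CJK}). If $\beta<1/2$ and $\tau/\tau^*\to\infty$, the error rate of PCA tends to $0$.
\item (More sparse case, \cite[Theorem 4.3]{CJK}). If $\beta>1/2$ and $\tau/(\sqrt{\log p}\,\tau^*)\to\infty$, IF-PCA selects exactly the useful features with probability $1-o(1)$, and its error rate tends to $0$.
\end{itemize}
We give a simpler proof of both parts. The same paper states a matching computational lower bound and omits its proof. We do not prove that statement, which would imply $\mathrm{P}\neq\mathrm{NP}$ (Section \ref{sec:clb}).

The proof in \cite{CJK} rests on an entry-wise eigenvector bound, obtained from Random Matrix Theory and a Taylor expansion of the eigenvector. Other routes are known. Cai and Zhang \cite[Theorem 5]{CZ} obtain the PCA part, with a sharper rate than ours, from their perturbation theorem for singular subspaces. The shortest route to both parts that we know expands the Gram matrix into signal, noise and cross terms, bounds the noise by a matrix concentration theorem \cite{Ver}, applies the Davis--Kahan theorem, and rounds the eigenvector. See \cite[Section 3]{Nda} and \cite{CY} for this route, and \cite{ASW} for a version with screening. The low-rank approximation argument of \cite[Proposition 2.1]{LZZ} needs no eigengap, but it still uses the norm bound for Gaussian matrices and does not reach the boundary when $\beta<1/2$.

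Our proof is based on three observations.
\begin{itemize}
\item If the noise in the signal direction is counted as part of the signal, the cross terms disappear. One comparison of Rayleigh quotients then bounds the number of errors.
\item For IF-PCA, a sharp bound on the noise matrix is unnecessary. Signals strong enough to be screened leave room for a bound by the Frobenius norm, which takes one variance calculation.
\item For PCA, the noise matrix is controlled by a single $\chi^2$ variable, and the tail bound that the screening step needs anyway is enough.
\end{itemize}

The individual devices are classical. Splitting the data along the spike is standard for spiked models (e.g., \cite{Paul}). Comparing objective values, and using crude norms when the signal is strong, are familiar from sparse PCA (e.g., \cite{VCLR}). Estimating a norm from a random direction is an idea of Dixon \cite{Dix}, and our use of it is an averaged form of the net argument in \cite{Ver}. The tail bound is Mills' inequality for the $\chi^2$ law. The symmetry used for exact recovery is that of \cite[Theorem 6]{Paul} and \cite[Lemma 4.4]{LZZ}. Our contribution is to show that these devices suffice for the whole boundary. Each is proved below in the form we use.

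\section{Models and methods}

\subsection{The Rare/Weak model}
We observe
\begin{equation}\label{model}
X=[x_1,\ldots,x_p]=Y\mu'+Z\in\mathbb{R}^{n,p},\qquad Z=[z_1,\ldots,z_p],
\end{equation}
where all entries of $Y$, $\mu$ and $Z$ are independent. The labels $Y_i$ are uniform on $\{-1,1\}$, and the entries of $Z$ are $N(0,1)$. Each $\mu(j)$ equals $\tau$ or $-\tau$ with probability $\epsilon/2$ each, and is $0$ otherwise. For fixed $\theta,\beta\in(0,1)$ and $p\to\infty$, let
\begin{equation}\label{calib}
n=p^{\theta},\qquad \epsilon=p^{-\beta},\qquad s=p\epsilon,\qquad 0<\tau=\tau_p\le 1.
\end{equation}
In \cite{CJK}, $\tau=p^{-\alpha}$ for a fixed $\alpha\in(0,1)$; we allow any sequence. Let $S$ be the support of $\mu$, so $\|\mu\|^2=|S|\tau^2$. By Chebyshev's inequality,
\begin{equation}\label{size}
P(|S|<s/2)\le 4/s\to0.
\end{equation}
For $\hat Y\in\{-1,1\}^n$, the number of errors and the error rate are
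\[
D(\hat Y,Y)=\min_{\sigma=\pm1}\#\{i:\hat Y_i\ne\sigma Y_i\},\qquad
\hamm_p(\hat Y,Y)=n^{-1}\,\E\, D(\hat Y,Y).
\]

\medskip\noindent
{\bf Remark 1} {\it (The global sign)}: The formula printed in \cite{CJK} minimizes over $\sigma$ outside the expectation. It has to be read as above: $(Y,\mu)$ and $(-Y,-\mu)$ give the same data, so for a fixed $\sigma$ every procedure has error rate exactly $1/2$.

\subsection{PCA and IF-PCA}
We analyze the two procedures of \cite[Section 4.1]{CJK}, with $\sgn(0)=1$. PCA outputs $\hat Y^{pca}=\sgn(\xi)$, where $\xi$ is the first left singular vector of $X$. IF-PCA has two steps.
\begin{itemize}
\item (IF-step). Keep the features whose score $(\|x_j\|^2-n)/\sqrt{2n}$ is at least $\sqrt{2\log p}$. That is, keep
\[
\hat S=\{j:\|x_j\|^2-n\ge b\},\qquad b=2\sqrt{n\log p}.
\]
\item (Clustering-step). Let $\hat Y^{ifpca}$ be the output of PCA on $X_{\hat S}$, the columns of $X$ indexed by $\hat S$. The output is arbitrary if $\hat S$ is empty.
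\end{itemize}
For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The \emph{spread} of a symmetric matrix $W$ is $\spr(W)=\lambda_{\max}(W)-\lambda_{\min}(W)$.

\section{Phase transition for PCA and IF-PCA}

\subsection{The critical strength and the computational lower bound}\label{sec:clb}
The critical strength of \cite{CJK} is given by
\begin{equation}\label{crit}
(\tau^*)^2=
\begin{cases}
s^{-1}\sqrt{p/n}, & 0<\beta<1/2,\\
\max\{n^{-1/2},\,s^{-1}\}, & 1/2<\beta<1.
\end{cases}
\end{equation}
Theorem 4.1 of \cite{CJK} asserts, with no hardness assumption, that no polynomial-time procedure beats random guessing when $\tau/\tau^*\to0$. In place of a proof it points to \cite[Theorem 1.1]{JKW}, which is an information-theoretic bound for a different curve. Appendix \ref{app:np} shows that the assertion implies $\mathrm{P}\ne\mathrm{NP}$, so we regard it as a conjecture; see \cite{LWB} for supporting evidence. Nothing below depends on it.

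\subsection{Two useful lemmas}
The first lemma is deterministic. Let $X=Y\mu'+Z\in\mathbb{R}^{n,m}$, where $Y\in\{-1,1\}^n$, $\mu\neq0$, and $Z$ is any matrix. Let $\xi$ be a first left singular vector of $X$, and put
\[
Q=I_n-\xi\xi',\qquad \rho=\|QY\|^2/n,\qquad v=\mu/\|\mu\|.
\]
Splitting each row of $X$ along $v$ and its orthogonal complement gives
\begin{equation}\label{split}
XX'=hh'+W,\qquad h=Xv=\|\mu\|Y+Zv,\qquad W=Z(I_m-vv')Z'.
\end{equation}
Since $\xi$ maximizes the Rayleigh quotient of $XX'$,
\[
(\xi'h)^2+\lambda_{\max}(W)\ \ge\ \xi'XX'\xi\ =\ \lambda_{\max}(hh'+W)\ \ge\ \|h\|^2+\lambda_{\min}(W).
\]
This says that $\|Qh\|^2\le\spr(W)$. Therefore
\[
n\rho\,\|\mu\|^2=\|Qh-QZv\|^2\le 2\,\spr(W)+2\|Zv\|^2\le 4\|Z\|^2,
\]
where the last step uses $0\preceq W\preceq ZZ'$. Finally, choose $\sigma=\pm1$ with $\sigma\,\xi'Y\ge0$. If $\sgn(\xi_i)\neq\sigma Y_i$, then $Y_i(QY)_i=1-(\xi'Y)\xi_iY_i\ge1$, so each error contributes at least $1$ to $\|QY\|^2$. This proves the first lemma.

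\begin{lemma}\label{lem:det}
With the notation above,
\[
\frac{D(\sgn(\xi),Y)}{n}\ \le\ \rho\ \le\ \frac{2\,\spr(W)+2\|Zv\|^2}{n\|\mu\|^2}\ \le\ \frac{4\|Z\|^2}{n\|\mu\|^2}.
\]
\end{lemma}

The second lemma is a scalar tail bound, proved in Appendix \ref{app:chi}. Its factor $t^{-1}$ is what makes a union bound work at the exact threshold $\sqrt{2\log p}$.

\begin{lemma}\label{lem:chi}
For every integer $k\ge1$ and every $t>0$,
\[
P\bigl(|\chi_k^2-k|\ge t\sqrt{2k}\bigr)\le t^{-1}\exp\bigl(-t^2/2+t^3/\sqrt k\bigr).
\]
\end{lemma}

\subsection{Achievability of classical PCA and IF-PCA}
We treat the two cases in turn. Each argument is the complete proof of the theorem that follows it.

\paragraph{The less sparse case.}
Let $\beta<1/2$, and condition on $(Y,\mu)$ with $|S|\ge s/2$. Take $W$ from \eqref{split} with $m=p$, and put $k=p-1$ and $A=W-kI_n$. For every fixed unit vector $u$, we have $u'Wu=\|(I_p-vv')Z'u\|^2\sim\chi^2_k$.

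Let $e$ be a unit eigenvector of $A$ whose eigenvalue has modulus $\|A\|$. If $u$ is within $30^\circ$ of $e$, then $|u'Au|\ge(\frac34-\frac14)\|A\|=\|A\|/2$. Now let $u$ be the direction of a uniform point of the unit ball, drawn independently of $Z$. Given $Z$, it is within $30^\circ$ of $e$ with probability at least $3^{-n}$, because the ball of radius $\frac13$ centered at $\frac23e$ lies in both this cone and the unit ball. Hence, for every $a>0$,
\[
P(\|A\|\ge 2a)\ \le\ 3^n\,P(|u'Au|\ge a)\ =\ 3^n\,P(|\chi^2_k-k|\ge a).
\]
Take $a=2\sqrt{2nk}$. By Lemma \ref{lem:chi} with $t=2\sqrt n$, the right side is at most $3^n\exp(-2n+8n\sqrt{n/k})$, which tends to $0$ since $n/p\to0$. So $\spr(W)\le2\|A\|\le4a\le12\sqrt{np}$ with probability $1-o(1)$. Also $\E\|Zv\|^2=n$, so $\|Zv\|^2\le\sqrt{np}$ with probability $1-o(1)$. By Lemma \ref{lem:det} and \eqref{size}, with probability $1-o(1)$,
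\begin{equation}\label{rho1}
\frac{D(\hat Y^{pca},Y)}{n}\ \le\ \rho\ \le\ \frac{26\sqrt{np}}{n s\tau^2/2}\ =\ 52\,(\tau^*/\tau)^2.
\end{equation}
Since $D/n\le1$, taking expectations gives the first part of the main theorem.

\begin{thm}[Possibility Region for PCA]\label{thm:pca}
In Model \eqref{model}--\eqref{calib}, suppose $\beta<1/2$ and $\tau/\tau^*\to\infty$. Then $\hamm_p(\hat Y^{pca},Y)\to0$.
\end{thm}

\paragraph{The more sparse case.}
Here we assume only that
\begin{equation}\label{cond}
\tau^2\ge8\sqrt{(\log p)/n}\ \text{ for all large }p,\qquad\text{and}\qquad s\tau^2\to\infty.
\end{equation}
For the IF-step, consider the event
\[
\bigl|\|z_j\|^2-n\bigr|<b\quad\text{and}\quad|Y'z_j|<b\qquad\text{for all }1\le j\le p.
\]
By Lemma \ref{lem:chi} with $t=\sqrt{2\log p}$, and since $Y'z_j\sim N(0,n)$, it fails with probability at most $(1+o(1))/\sqrt{2\log p}+2/p$. On this event no $j\notin S$ is selected. Every $j\in S$ is selected, because $\tau\le1$ and $n\tau^2\ge4b$ give
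\[
\|x_j\|^2-n=n\tau^2+2\mu(j)\,Y'z_j+(\|z_j\|^2-n)>4b-2b-b=b.
\]
Thus $P(\hat S\ne S)\to0$.

For the clustering-step, apply Lemma \ref{lem:det} to $X_S=Y\mu_S'+Z_S$. We condition only on $(Y,\mu)$, with $m=|S|\ge s/2$, so the entries of $Z_S$ remain independent $N(0,1)$. Each of the $m^2$ entries of $Z_S'Z_S-nI_m$ has mean $0$ and variance at most $2n$. Hence
\[
\E\|Z_S\|^2\ \le\ n+\E\|Z_S'Z_S-nI_m\|_F\ \le\ n+m\sqrt{2n},
\]
and so
\begin{equation}\label{rho2}
\E[\rho\mid Y,\mu]\ \le\ \frac{4(n+m\sqrt{2n})}{nm\tau^2}\ \le\ \frac{8}{s\tau^2}+\frac{6}{\sqrt n\,\tau^2}.
\end{equation}
IF-PCA coincides with PCA on $X_S$ whenever $\hat S=S$. By \eqref{size} and \eqref{rho2},
\[
\hamm_p(\hat Y^{ifpca},Y)\ \le\ P(\hat S\ne S)+\frac4s+\frac{8}{s\tau^2}+\frac{6}{\sqrt n\,\tau^2}\ \to\ 0.
\]
This is the second part of the main theorem, under a weaker hypothesis.

\begin{thm}[Possibility Region for IF-PCA]\label{thm:if}
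In Model \eqref{model}--\eqref{calib}, suppose \eqref{cond} holds. By \eqref{crit}, this is so whenever $\beta>1/2$ and $\tau/(\sqrt{\log p}\,\tau^*)\to\infty$. Then
\[
P(\hat S\ne S)\to0\qquad\text{and}\qquad\hamm_p(\hat Y^{ifpca},Y)\to0.
\]
\end{thm}

\subsection{Phase transition and exact recovery}
When $\tau=p^{-\alpha}$, Theorems \ref{thm:pca} and \ref{thm:if} cover the Region of Possibility $\alpha<\alpha^*(\beta,\theta)$ of \cite{CJK}, where
\[
\alpha^*(\beta,\theta)=
\begin{cases}
(1+\theta-2\beta)/4, & \beta<1/2,\\
\min\{\theta/4,\ (1-\beta)/2\}, & \beta\ge1/2.
\end{cases}
\]
The first segment comes from \eqref{rho1}, and the other two are the two terms of \eqref{rho2}.

On the way to their theorems, the authors of \cite{CJK} also obtain entry-wise accuracy of $\xi$, and hence recovery of every label. We did not need this, but it follows by symmetry. Let $\beta\neq1/2$, and let $\xi$, $Q$ and $\rho$ refer to $X$ if $\beta<1/2$ and to $X_S$ if $\beta>1/2$. Assume $\tau/(\sqrt{\log p}\,\tau^*)\to\infty$. Then $\rho\log n\to0$ in probability, by \eqref{rho1} or \eqref{rho2}.

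Condition on $(Y,\mu)$ with $\mu\ne0$. Since $Y'QY=n\rho$, we may write
\[
QY=\rho Y+w,\qquad w\perp Y,\qquad \|w\|^2\le n\rho.
\]
Almost surely, $\xi$ is unique up to sign. Multiplying the data on the left by an orthogonal matrix $O$ with $OY=Y$ preserves their law and sends $w$ to $Ow$. So $w$ has the law of $\|w\|\gamma/\|\gamma\|$, with an independent $\gamma\sim N(0,I_n-YY'/n)$. With probability $1-o(1)$ we have $\|\gamma\|_\infty\le2\sqrt{\log n}$ and $\|\gamma\|\ge\sqrt n/2$. Hence $\|w\|_\infty\le4\sqrt{\rho\log n}$ with probability $1-o(1)$, and $\|QY\|_\infty\to0$ in probability. Finally, $(\xi'Y)\xi=Y-QY$ and $(\xi'Y)^2=n(1-\rho)$, so
\[
\pm\sqrt n\,\xi=(Y-QY)/\sqrt{1-\rho}.
\]
Together with $P(\hat S\neq S)\to0$ when $\beta>1/2$, this proves the following.

\begin{cor}[Exact recovery]\label{cor:exact}
Suppose $\beta\ne1/2$ and $\tau/(\sqrt{\log p}\,\tau^*)\to\infty$, as holds for $\tau=p^{-\alpha}$ with any $\alpha<\alpha^*(\beta,\theta)$. Let $\xi$ be the singular vector used by PCA if $\beta<1/2$, and by IF-PCA if $\beta>1/2$. Then $\min_{\sigma=\pm1}\|\sqrt n\,\xi-\sigma Y\|_\infty\to0$ in probability. In particular, $\sgn(\xi)=\pm Y$ with probability $1-o(1)$.
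\end{cor}

\noindent
{\bf Remark 2} {\it (The entry-wise lemma of \cite{CJK})}: For an $n\times m$ matrix, \cite[Lemma 4.1]{CJK} claims entry-wise accuracy with probability $1-o(m^{-3})$, assuming only $\|\mu\|^2\gg1+\sqrt{m/n}$ and $\|\mu\|^2\gg\log(n+m)$. In this generality a logarithmic factor is missing. Fix $\delta>0$. By \cite[Theorem 8]{Nda}, the minimax expected number of errors over $\|\mu\|\ge\Delta$ stays bounded away from $0$ if
\[
\Delta^2\le(1-\delta)\Bigl(1+\sqrt{1+2m/(n\log n)}\Bigr)\log n.
\]
The choice $m=n^2$, $\Delta^2=\sqrt n(\log n)^{1/4}$ satisfies this for large $n$, while the lemma would make the expected number of errors tend to $0$. As we have seen, the two theorems of \cite{CJK} that use the lemma are correct as stated.

\section{Discussions}
The sparse case is easy because screening already requires $\tau^2\gg n^{-1/2}$. The signal energy $nm\tau^2$ then dominates $m\sqrt n$, which is the price of replacing the spectral norm by the Frobenius norm. For the same reason, the clustering-step of IF-PCA hardly uses normality: up to constants, \eqref{rho2} holds for any independent noise entries with mean $0$, variance $1$ and bounded fourth moments.

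Our error bounds are not sharp in rate; see \cite{CZ,Nda,LZZ} for finer ones. Our analysis of IF-PCA also relies on exact selection. It does not address the narrow window studied in \cite[Theorem 1.4]{JKW}, where many noise features survive the screening. It would be interesting to know whether an equally short argument exists there.

\appendix
\section{Proof of Lemma \ref{lem:chi}}\label{app:chi}
Let $V\sim\chi_k^2$ have density $f$, and let $G(a)=2af(a)$, a constant multiple of $a^{k/2}e^{-a/2}$. Then $G'(a)=(k-a)f(a)$, and $G$ vanishes at $0$ and $\infty$. So
\[
G(a)=\E\bigl[(V-k)1\{V\ge a\}\bigr]=\E\bigl[(k-V)1\{V\le a\}\bigr].
\]
In particular, $G(k)=\frac12\E|V-k|\le\frac12\sqrt{2k}$. Take $a=k(1+\delta)$ with $\delta=\pm t\sqrt{2/k}$. We may assume $\delta>-1$, since otherwise the lower tail has probability $0$. By the display, the tail beyond $a$ has probability at most
\[
\frac{G(a)}{t\sqrt{2k}}\ \le\ \frac1{2t}\,\frac{G(a)}{G(k)}
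\ =\ \frac1{2t}\exp\Bigl\{\frac k2\bigl[\log(1+\delta)-\delta\bigr]\Bigr\}
\ \le\ \frac1{2t}\exp\Bigl(-\frac{t^2}2+\frac{t^3}{\sqrt k}\Bigr),
\]
where we used $\log(1+\delta)\le\delta-\delta^2/2+\delta^3/3$. Adding the two tails gives the lemma. \qed

\section{The computational lower bound implies $\mathrm{P}\ne\mathrm{NP}$}\label{app:np}
This appendix only supports the comment in Section \ref{sec:clb}. It uses the exhaustive search of \cite[Section 1.1]{JKW}. Take $\theta=\beta=0.6$ and $\tau=p^{-0.18}$. Then $\tau/\tau^*\to0$, but $s\tau^2\to\infty$ and $s\log p=o(n)$.

Let $k=\lceil s/2\rceil$, and let $\tilde X$ be $X$ with its entries rounded to multiples of $1/p$. Let $(\hat y,\hat c)$ maximize $y'\tilde Xc$ over $y\in\{-1,1\}^n$ and $c\in\{-1,0,1\}^p$ with exactly $k$ nonzero entries. For large $p$ there are at most $2^n(2p)^k\le e^n$ such pairs, and each $y'Zc$ is $N(0,nk)$. So with probability $1-o(1)$, all of them satisfy $|y'Zc|\le2n\sqrt k$, and $|S|\ge k$. The signal term $(y'Y)(\mu'c)$ is at most $|y'Y|k\tau$, and on this event it equals $nk\tau$ for some pair. Rounding changes the objective by at most $nk/p$. Therefore
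\[
|\hat y'Y|/n\ \ge\ 1-4/(\sqrt k\,\tau)-2/(p\tau)\ \to\ 1,
\]
and $\hamm_p(\hat y,Y)\to0$. If $\mathrm{P}=\mathrm{NP}$, then $\hat y$ is computable in polynomial time, contrary to \cite[Theorem 4.1]{CJK}. \qed

\end{document}
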